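# Spectral Methods for Learning Feature Effects from Fewer Random Comparisons than Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome of a pairwise comparison depends on the two items and also on features of the occasion, such as venue, price or response length. We study how accurately the effect of such features can be learned in the Bradley–Terry–Luce model from $m\le n$ comparisons among $n$ items with unknown scores. Comparisons are drawn independently from an unknown distribution, which may depend on the scores. We assume that the features and their coefficients are bounded and of fixed dimension, that the features cannot be absorbed into the scores, and that the win frequencies of different pairs are comparable in a fourth-moment sense.

For this class the minimax error is $e^{\pm O(K)}/\sqrt{K!}$, where $K$ is the largest integer with $K!\,(n/m)^K\le n$. Hence consistent estimation is possible exactly when $m=n^{1-o(1)}$, and $m=n/(\log n)^a$ comparisons give error $n^{-1/(2+2a)+o(1)}$. A polynomial-time spectral method attains these rates, even when the comparison graph is a forest and the profile likelihood is constant.

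## 1 Introduction

This paper is about learning from features when pairwise comparisons are so scarce that most items are never compared. Suppose that readers choose between answers written by a very large pool of contributors, and we want to know how much the length of an answer affects the choice. Contributors differ in skill. The skilled ones may write at greater length, and the platform may pair contributors in ways we do not know. A regression of outcomes on length confuses length with skill. The usual remedy is to fit a score for every contributor, but most of those who appear in the data appear once.

We use the Bradley–Terry–Luce (BTL) model with features. Item $i$ has an unknown score $w_i>0$. In a comparison with feature vector $z\in\mathbb R^d$, item $j$ beats item $i$ with probability

$$P_{ij}(z)=\frac{w_je^{\beta\cdot z}}{w_i+w_je^{\beta\cdot z}}.\tag{1}$$

Following Varma, Jain and Gilbert (2020), we observe $m$ comparisons drawn independently from an unknown distribution. When $m\ll n$ the scores are out of reach, and we ask for $\beta$.

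This too appears hopeless. For $m\ll n$ the comparison graph is typically a forest, and on a forest any change in $\beta$ can be cancelled exactly by a change in the scores. We show that independent sampling nevertheless carries a great deal of information about $\beta$, and we determine how much.

The results concern a class defined in Section 3: $d$ is fixed, $z$ and $\beta$ are bounded, the features cannot be absorbed into the scores, and the normalized win frequencies and their reciprocals have bounded fourth moments. For $1\le m\le n$, put

$$K=K(n,m):=\max\{k:\ k!\,(n/m)^k\le n\}.\tag{2}$$

The contributions are the following.

1. Algorithm 1, the *extrapolated power method*, estimates $\beta$ to within $C^K/\sqrt{K!}$ in expected polynomial time. The error tends to zero when $m=n^{1-o(1)}$. It is $n^{-1/2+o(1)}$ when $m$ is any fixed fraction of $n$, which is the exponent one would get with the scores known.
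2. No estimator has worst-case error below $c^K/\sqrt{K!}$ on this class, so the rate is sharp, including the constant in the exponent. The condition $m=n^{1-o(1)}$ remains necessary when all scores, and all sampling probabilities, are within a factor of two of each other.

## 2 Related Works

RankCentrality (Negahban, Oh and Shah 2017) recovers BTL scores from the reversibility of a Markov chain. Rajkumar and Agarwal (2014) studied it under independent sampling. Varma, Jain and Gilbert (2020) reduced its sample complexity in that setting to $O(n\log n)$ for uniform sampling and bounded score ratios. They also used features, through a diffusion regularizer, to work with fewer comparisons, and supported that method by experiments. Their features are fixed attributes of items, as in Chau, Cucuringu and Sejdinovic (2020) and Fan, Hou and Yu (2024). We do not tie the scores to the features, so fixed attributes are absorbed into $w$. Our results are about features that vary between comparisons.

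The closest work on model (1) is by Dong, Han, Jiang and Xu (2024). They prove consistency of the joint maximum likelihood estimator on well-connected graphs. They also characterize identifiability given the design by a rank condition, which requires $m\ge n+d-1$. Song, Qu, Yan and Chen (2026) study a semiparametric variant.

In econometrics, the scores are removed by conditioning on configurations such as four-cycles (Charbonneau 2017; Graham 2017). Dano, Honoré and Weidner (2025) give the general form of this method. It needs cycles in the data. We know of no earlier consistent estimator for (1) with $m=o(n)$ that allows the sampling to depend on the scores in an unknown way.

Several of our tools are borrowed.

- The symmetry in Proposition 1 is a form of Kolmogorov's reversibility criterion, and is of the type studied by Lebowitz and Spohn (1999).
- Estimating spectral moments by counting small subgraphs appears in Bickel, Chen and Levina (2011) and, with sublinear samples, in Kong and Valiant (2018).
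- The extrapolation is a constrained Padé approximation. Controlling it by Hadamard's inequality follows Fredholm (1903).
- The lower bound uses moment matching, as in Wu and Yang (2016), and a comparison of a sparse random graph with a Markov field on trees, as in Mossel, Neeman and Sly (2015).

## 3 Spectral Methods

The data are $S=\{(i_k,j_k,z_k,y_k)\}_{k=1}^m$. The triples $(i_k,j_k,z_k)$, with $1\le i_k<j_k\le n$ and $z_k\in[-1,1]^d$, are i.i.d. from an unknown distribution $\mu$. Given the triples, the outcomes $y_k\in\{0,1\}$ are independent, and $y_k=1$ with probability $P_{i_kj_k}(z_k)$. Write $\mu_{ij}$ for the probability of the pair $\{i,j\}$, with extremes $\mu_{\min}$ and $\mu_{\max}$. Let $b=\max_{i,j}w_i/w_j$.

Draw comparison $k$ as an arrow from loser to winner, with *label* $(2y_k-1)z_k$. For $s\in\mathbb C^d$ define

$$Q_{ij}(s)=\mathbb E\big[\mathbf 1\{\text{the arrow is } i\to j\}\,e^{-s\cdot\text{label}}\big],\qquad A(s)=nQ(s).$$

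The diagonal is zero. Off the diagonal, $Q(0)$ is the transition matrix used by Varma, Jain and Gilbert.

Fix $d\ge1$, $B\ge1$, $\kappa>2$ and $0<\sigma\le1/(4\sqrt d)$. Let $\mathcal P$ be the class of models $(\mu,w,\beta)$ with $\|\beta\|\le B$ that satisfy two conditions.

**(A1)** The numbers $M_{ij}=n(n-1)Q_{ij}(0)$, whose average over $i\neq j$ is $1$, satisfy
$$\frac1{n(n-1)}\sum_{i\ne j}\big(M_{ij}^4+M_{ij}^{-4}\big)\le\kappa .$$

**(A2)** For every unit vector $u\in\mathbb R^d$ and every $\varphi\in\mathbb R^n$,
$$\mathbb P_{(i,j,z)\sim\mu}\big(|u\cdot z+\varphi_j-\varphi_i|\ge\sigma\big)\ge\sigma .$$

Condition (A1) holds for a suitable $\kappa$ whenever $b$ and $\mu_{\max}/\mu_{\min}$ are bounded. Condition (A2) says that no combination of the features is nearly a difference of item scores. It allows $z$ to be a deterministic function of the pair. Constants $c,C>0$ depend only on $(d,B,\kappa,\sigma)$ and may change from line to line.

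**Problem.** Determine the minimax error $\varepsilon^*(n,m)$. This is the infimum of all $\varepsilon$ for which some estimator has $\mathbb P(\|\hat\beta-\beta\|\le\varepsilon)\ge0.9$ under every model in $\mathcal P$.

By (A1), the expected number of cycles in the comparison graph is at most $\sum_{\ell\ge2}(Cm/n)^\ell$. So for $m=o(n)$ the graph is indeed a forest with probability tending to one.

### 3.1 Warm-up: A Symmetry of the Leading Eigenvalue

For real $s$, let $\rho(s)$ be the Perron eigenvalue of $A(s)$. RankCentrality uses a leading eigenvector. We use the eigenvalue, because it reveals $\beta$ whatever $w$ and $\mu$ are.

**Proposition 1.** *The function $\rho$ is convex, and $\rho(\beta/2+t)=\rho(\beta/2-t)$ for all $t\in\mathbb R^d$.*

*Proof.* For $i<j$ put
$$G_{ij}(t)=\mu_{ij}\,\mathbb E\Big[\sqrt{P_{ij}(z)(1-P_{ij}(z))}\;e^{t\cdot z}\,\Big|\,i,j\Big],\qquad G_{ji}(t)=G_{ij}(-t),$$
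and put $G_{ii}=0$. Since $P_{ij}/(1-P_{ij})=e^{\beta\cdot z}w_j/w_i$, for all $i,j$ we have
$$Q_{ij}(s)=w_i^{-1/2}\,G_{ij}(\beta/2-s)\,w_j^{1/2}.\tag{3}$$
Thus $Q(\beta/2-t)$ is similar to $G(t)$, and $G(-t)=G(t)^T$. This gives the symmetry. Convexity follows from the theorem of Kingman (1961): if each entry of a nonnegative matrix is log-convex in a parameter or identically zero, then so is its spectral radius. ∎

## 4 Extrapolating the Power Method

We cannot estimate $\rho(s)$ by an eigenvalue of the empirical version of $A(s)$, since on a forest that matrix is nilpotent. We can, however, estimate the first few quantities computed by the power method,
$$a_\ell(s)=\tfrac1n\mathbf 1^TA(s)^\ell\,\mathbf 1 .$$
A *path of length $\ell$* is a sequence of $\ell$ observed arrows $v_0\to\dots\to v_\ell$ through distinct items. Set $\hat a_0=1$ and
$$\hat a_\ell(s)=\frac{n^{\ell-1}}{m(m-1)\cdots(m-\ell+1)}\sum_{\text{paths of length }\ell}e^{-s\cdot(\text{sum of the labels})}.\tag{4}$$

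The ratio $a_K/a_{K-1}$ approximates $\rho$ only to within $e^{-cK}$ in general. To do better, write
$$\sum_{\ell\ge0}a_\ell t^\ell=\frac{F(t)}{D(t)},\qquad D(t)=\det(I-tA).\tag{5}$$
The polynomials $D$ and $F$ can have degree about $n$. But their $\ell$-th coefficients are at most $C^{\ell+1}/\sqrt{\ell!}$, so only the first $K$ matter at the accuracy we seek.

Let $c_0,C_0,C_1,K_0$ be the constants chosen in Appendix A, and put
$$\omega_\ell=\frac{C_0^{\ell+1}}{\sqrt{\ell!}},\qquad \eta_0=\frac1{\sqrt{K!}},\qquad \eta=C_1^K\eta_0 .$$
Call $r>0$ *feasible at $s$* if there are real numbers $\hat D_0,\dots,\hat D_K$ such that, with $\hat F_\ell=\sum_{h\le\ell}\hat D_h\,\hat a_{\ell-h}(s)$,
$$|\hat D_\ell|\le\omega_\ell,\quad |\hat F_\ell|\le\omega_\ell+\eta\quad(0\le\ell\le K),\qquad \Big|\sum_{\ell\le K}\hat D_\ell r^{-\ell}\Big|\le\eta,\qquad \sum_{\ell\le K}\hat F_\ell r^{-\ell}\ge\frac{c_0}2 .\tag{6}$$
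For given $r$ and $s$ this is a linear program.

**Algorithm 1** (Extrapolated power method).

1. If $K<K_0$, return $0$.
2. Take $\eta_0$-nets $\Gamma$ of $\{\|\gamma\|\le B\}$, $U$ of $\{\|u\|=B\}$, and $\mathcal R$ of $[c_0,C_0]$.
3. For each $s=\gamma/2\pm u$ with $\gamma\in\Gamma$ and $u\in U$, let $\hat\rho(s)$ be the largest $r\in\mathcal R$ feasible at $s$, or $0$ if there is none.
4. Return a $\gamma\in\Gamma$ that minimizes $\max_{u\in U}|\hat\rho(\gamma/2+u)-\hat\rho(\gamma/2-u)|$.

The algorithm uses $n$ and the parameters of the class. It uses nothing else about $\mu$ or $w$.

**Theorem 2.** *Let $n\ge2$ and $1\le m\le n$. Under every model in $\mathcal P$, with probability at least $0.9$ the output of Algorithm 1 satisfies*
$$\|\hat\beta-\beta\|\le\frac{C^K}{\sqrt{K!}} .$$
*For fixed $(d,B,\kappa,\sigma)$, the expected running time is polynomial in $n$.*

*Proof outline.* The variance of $\hat a_\ell$ is at most $C^\ell(n/m)^\ell/n$, which by (2) is at most $C^K/K!$. Truncating $D$ and $F$ causes an error of the same order as this noise. A spectral gap turns these errors into an error in $\rho$, and (A2) makes the center of symmetry of $\rho$ stable. Appendix A gives the full argument. ∎

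## 5 Lower Bounds

**Theorem 3.** *For all $n\ge2$ and $1\le m\le n$, the minimax error over $\mathcal P$ satisfies $\varepsilon^*(n,m)\ge c^K/\sqrt{K!}$.*

**Example.** Let the only feature be the venue, so that $\beta$ is the home advantage. Suppose that strong teams tend to host. We would detect this from the host's results against its other opponents. But suppose those opponents are stronger by the same amount, and so are their opponents, out to distance $K$. Then the host's extra strength is visible only in the game it hosts, where it looks exactly like a home advantage.

*Proof outline.* We realize the example by giving each item $K+1$ hidden Gaussian traits, each slightly correlated between opponents. Condition (A1) permits correlations of order $K^{-1/2}$. Polynomial interpolation then produces a shift in strength of size $(c/\sqrt K)^K$ that does not decay for $K$ steps. Appendix B shows that the whole data set cannot detect the sign of this shift. ∎

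Stirling's formula applied to (2) gives the following consequences of Theorems 2 and 3.

**Corollary 4.** *Over the class $\mathcal P$, as $n\to\infty$ with $m\le n$:*

1. *$\varepsilon^*(n,m)\to0$ if and only if $m=n^{1-o(1)}$. In that case $\log(1/\varepsilon^*)\sim\frac12K\log K$.*
2. *If $m=n/(\log n)^{a+o(1)}$ for a fixed $a\ge0$, then $\varepsilon^*(n,m)=n^{-1/(2+2a)+o(1)}$.*

The models behind Theorem 3 satisfy (A1), but their ratios $b$ and $\mu_{\max}/\mu_{\min}$ can be large. Bounding those ratios leaves the condition for consistency unchanged.

**Theorem 5.** *Let $\varepsilon^\flat(n,m)$ be the minimax error over the models in $\mathcal P$ with $b\le2$ and $\mu_{\max}\le2\mu_{\min}$.*

1. *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that $\varepsilon^\flat(n,m)\ge c_\alpha$ for all large $n$ and all $m\le n^{1-\alpha}$.*
2. *If $m=\lfloor n/(\log n)^a\rfloor$ for a fixed $a>0$, then*
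$$n^{-1/(2+a)-o(1)}\le\varepsilon^\flat(n,m)\le n^{-1/(2+2a)+o(1)}.$$

## 6 Conclusion

Under independent sampling and conditions (A1) and (A2), feature effects can be learned before the comparison graph contains a single cycle. The minimax error for $m\le n$ is $1/\sqrt{K!}$, up to a factor exponential in $K$. The exact exponent for the smaller class of Theorem 5 remains open. The constants in Algorithm 1 are large and we have not tested it on data, so a practical version would be useful.

## References

- Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
- Charbonneau, K. (2017). Multiple fixed effects in binary response panel data models. *Econometrics J.* 20.
- Chau, S. L., Cucuringu, M. and Sejdinovic, D. (2020). Spectral ranking with covariates. arXiv:2005.04035.
- Dano, K., Honoré, B. and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.
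- Dong, P., Han, R., Jiang, B. and Xu, Y. (2024). Statistical ranking with dynamic covariates. arXiv:2406.16507.
- Fan, J., Hou, J. and Yu, M. (2024). Uncertainty quantification of MLE for entity ranking with covariates. *J. Mach. Learn. Res.* 25.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Fredholm, I. (1903). Sur une classe d'équations fonctionnelles. *Acta Math.* 27.
- Graham, B. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.
- Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quart. J. Math.* 12.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lebowitz, J. and Spohn, H. (1999). A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics. *J. Stat. Phys.* 95.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
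- Negahban, S., Oh, S. and Shah, D. (2017). Rank Centrality: ranking from pairwise comparisons. *Oper. Res.* 65.
- Rajkumar, A. and Agarwal, S. (2014). A statistical convergence perspective of algorithms for rank aggregation from pairwise data. *ICML*.
- Song, H., Qu, L., Yan, T. and Chen, Y. (2026). Semiparametric analysis for paired comparisons with covariates. arXiv:2603.29333.
- Varma, U., Jain, L. and Gilbert, A. C. (2020). Spectral methods for ranking with scarce data. arXiv:2007.01346.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

# Appendices

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean and Frobenius norms |
| $\langle f,g\rangle$, $\lVert f\rVert_p$ | pairing and $L^p$ norm for the uniform probability measure on $[n]$ |
| $K$, $\eta_0$ | the integer in (2), and $1/\sqrt{K!}$ |
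| $A(s)$, $\rho(s)$ | tilted win matrix and its Perron eigenvalue |
| $D$, $F$ | the polynomials in (5) |
| $\Lambda(t)$ | $1/(1+e^{-t})$ |
| $L$ | $\log(n/m)$ |

## A Convergence of the Extrapolated Power Method

For $K<K_0$, Theorem 2 holds because $\|\beta\|\le B$. We therefore assume that $K$ exceeds a large constant. Then $n\ge K!$ is large and $m\ge\sqrt n\ge K$.

For complex $s$ with $\|s\|\le2B+1$ we have $|n^2Q_{ij}(s)|\le CM_{ij}$. For real $s$ in that ball we also have $n^2Q_{ij}(s)\ge cM_{ij}$.

Call a matrix $X$ *regular* if it has zero diagonal, positive entries elsewhere, and $n^{-2}\sum_{i\ne j}(X_{ij}^4+X_{ij}^{-1})\le C$. By (A1), $n^2Q(s)$ is regular for real $\|s\|\le 2B$. So is $n^2G(0)$, because (3) gives $G_{ij}(0)^2=Q_{ij}(\beta/2)Q_{ji}(\beta/2)$.

Call a vector $f\ge0$ *spread* if $\|f\|_2\ge c$ and $\|f\|_4\le C$. We use three facts about a regular matrix $X$.

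**(F1)** Cauchy–Schwarz in each row gives $\|Xg/n\|_4\le C\|g\|_2$. So if $g$ is a left or right eigenvector of $X/n$ with $\|g\|_2=1$ and eigenvalue of modulus at least $c$, then $|g|$ is spread.

**(F2)** If $f$ is spread, then $\|\sqrt f\|_1\ge c$, and hence $\|f\|_1\ge c$. This follows from Hölder's inequality, $\|f^2\|_1\le\|\sqrt f\|_1^{4/7}\|f^4\|_1^{3/7}$.

**(F3)** Put $\Xi_i=n^{-1}\sum_{j\ne i}X_{ij}^{-1}$, so that $\|\Xi\|_1\le C$. If $f$ is spread, then
$$(Xf/n)_i\ge c/\Xi_i\ \text{ for every } i,\qquad \langle f,1/\Xi\rangle\ge c .$$
Both bounds follow from Cauchy–Schwarz and (F2). In the first, omitting the term $j=i$ is harmless because $f_i\le Cn^{1/4}$.

**Lemma 6** (Spectrum). *Let $s$ be real with $\|s\|\le2B$. Let $u,v>0$ be the left and right Perron vectors of $A(s)$, with $\|u\|_2=\|v\|_2=1$. Then:*

1. *$c\le\rho(s)\le\|A(s)\|_F\le C$.*
2. *$\rho(\beta/2+t)\ge\rho(\beta/2)+c$ whenever $\|t\|=B$.*
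3. *Every other eigenvalue $\lambda$ of $A(s)$ has $|\lambda|\le\rho(s)-c$.*
4. *$\langle\mathbf 1,v\rangle\langle u,\mathbf 1\rangle/\langle u,v\rangle\ge c$.*

*Proof.* Let $\psi$ be the Perron vector of the symmetric matrix $nG(0)$, with $\|\psi\|_2=1$. Its eigenvalue is $\rho(\beta/2)$. Testing on $\mathbf 1$ and using regularity gives $\rho(\beta/2)\ge c$.

Let $v^t$ be the right Perron vector of $nG(t)$, and put $\varphi=\log(v^t/\psi)$. Average the eigenvalue equation with weights $\psi_i^2$ and combine the terms $(i,j)$ and $(j,i)$. This gives
$$\rho(\beta/2\pm t)=\sum_{i\neq j}\psi_i^2\,G_{ij}(t)\frac{v^t_j}{v^t_i}=2\,\mathbb E_\mu\Big[\psi_i\psi_j\sqrt{P_{ij}(1-P_{ij})}\,\cosh(t\cdot z+\varphi_j-\varphi_i)\Big].\tag{7}$$
With $\cosh$ replaced by $1$, the right side equals $\rho(\beta/2)$. So $\rho(s)\ge\rho(\beta/2)\ge c$. The upper bound in part 1 follows from (A1).

For part 2, (A2) shows that the event $|t\cdot z+\varphi_j-\varphi_i|\ge\sigma$ has probability at least $\sigma$. Call a pair *good* if this event has conditional probability at least $\sigma/2$ given the pair. Good pairs have $\mu$-mass at least $\sigma/2$. Since $\sum\mu_{ij}^2\le C/n^2$, there are at least $cn^2$ of them. For a fixed pair, $P_{ij}(1-P_{ij})$ varies with $z$ by a bounded factor. So (7) gives
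$$\rho(\beta/2+t)-\rho(\beta/2)\ge c\sum_{\text{good pairs}}\psi_i\psi_jG_{ij}(0).$$
By (F1) and (F3), $\|1/\psi\|_1\le C$. Markov's inequality now shows that $\psi_i$, $\psi_j$ and $n^2G_{ij}(0)$ all exceed a small constant on at least half of the good pairs. This proves part 2.

The vectors $u$ and $v$ are spread by (F1), and $\langle u,v\rangle\le1$. Part 4 follows from (F2).

For part 3, write $A=A(s)$ and $\rho=\rho(s)$. The eigenvalue $\rho$ is simple by the Perron–Frobenius theorem. Suppose that $Ag=\lambda g$ with $\lambda\ne\rho$, $|\lambda|\ge\rho/2$ and $\|g\|_2=1$. Then $\langle u,g\rangle=0$ and $|g|$ is spread. By (F3), $\rho\langle u,|g|\rangle=\langle u,A|g|\rangle\ge c$.

For each $i$, choose a complex number $\chi_i$ of modulus one with $\chi_i(Ag)_i=|(Ag)_i|$. Put $f^{(i)}=|g|-\operatorname{Re}(\chi_ig)\ge0$. Since $\langle u,f^{(i)}\rangle=\langle u,|g|\rangle\ge c$, each $f^{(i)}$ is spread. Using (F3) again,
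$$(\rho-|\lambda|)\langle u,|g|\rangle=\langle u,A|g|-|Ag|\rangle=\frac1n\sum_iu_i\,(Af^{(i)})_i\ge c\,\langle u,1/\Xi\rangle\ge c .$$
As $\langle u,|g|\rangle\le1$, part 3 follows. ∎

**Lemma 7** (Determinants). *There are constants $c_0\le1\le C_0$ such that the following hold for every real $s$ with $\|s\|\le2B$.*

1. *The $\ell$-th coefficients of $D$ and $F$ have modulus at most $\omega_\ell$.*
2. *$\rho\in[c_0,C_0]$ and $F(1/\rho)\ge c_0$.*
3. *$D(1/r)\ge c\,(r-\rho)$ for $\rho\le r\le C_0$.*

*Proof.* Hadamard's inequality gives $|\det(I+Y)|\le\exp(\operatorname{Re}\operatorname{tr}Y+\|Y\|_F^2/2)$ for every complex matrix $Y$. The matrix determinant lemma gives
$$F(t)=\det(I-tA+\mathbf 1\mathbf 1^T/n)-D(t).$$
Since $\operatorname{tr}A=0$, both $|D(t)|$ and $|F(t)|$ are at most $Ce^{C|t|^2}$. Cauchy's estimate on $|t|=\sqrt\ell$ proves part 1.

Write $D(t)=(1-\rho t)E(t)$. Because the eigenvalues sum to zero,
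$$E(t)=e^{\rho t}\prod_{\lambda\ne\rho}(1-\lambda t)e^{\lambda t}.$$
For $0\le t\le1/\rho$, Lemma 6 gives $|\lambda t|\le1-c$. Hence $E(t)\ge\exp(-C\sum|\lambda|^2)\ge c$, where we used $\sum|\lambda|^2\le\|A\|_F^2$. This proves part 3. Taking the residue in (5),
$$F(1/\rho)=E(1/\rho)\,\frac{\langle\mathbf 1,v\rangle\langle u,\mathbf 1\rangle}{\langle u,v\rangle}\ge c .$$
Together with Lemma 6, this proves part 2. ∎

**Lemma 8** (Path counts). *With probability at least $0.9$, we have $|\hat a_\ell(s)-a_\ell(s)|\le C^K\eta_0$ for all $\ell\le K$ and all real $s$ with $\|s\|\le2B$.*

*Proof.* We use the inequality of Finner (1992): on a product probability space, if each coordinate appears in at most four of the functions $f_e$, then $\mathbb E\prod|f_e|\le\prod\|f_e\|_4$. By (A1), a loopless directed multigraph with $p$ vertices, $q$ edges and maximum degree at most four therefore satisfies
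$$\sum_{\text{maps of its vertices into }[n]}\ \prod_{\text{edges }i\to j}|Q_{ij}(s)|\le C^q\,n^{p-2q}\tag{8}$$
for every complex $s$ with $\|s\|\le2B+1$. Fix such an $s$ and $1\le\ell\le K$.

The difference $a_\ell-\mathbb E\hat a_\ell$ is $n^{\ell-1}$ times a sum over walks with a repeated vertex. Choose two positions that coincide and apply (8) with $p=q=\ell$; adjacent positions contribute zero. The difference is at most $C^\ell/n\le C^\ell\eta_0$.

For the variance, regard (4) as a sum over ordered tuples of distinct sample indices. All summands have the same mean, and those with disjoint indices are independent. So it suffices to bound the expected absolute product, summed over pairs of paths that share $h\ge1$ comparisons.

The common vertices and common comparisons of two such paths form $k\ge1$ disjoint directed segments, where a single vertex counts as a segment. Each segment is specified by its length and its starting position in each path. So there are at most $(\ell+1)^{3k}$ overlap patterns with $k$ segments.

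The union of the two paths has $2\ell-h$ edges, $2\ell+2-h-k$ vertices, and maximum degree at most four. Its sample indices can be chosen in at most $m^{2\ell-h}$ ways. By (8) and the bound $m(m-1)\cdots(m-\ell+1)\ge(m/e)^\ell$, one pattern contributes at most $C^\ell(n/m)^hn^{-k}$. Hence, by (2),
$$\operatorname{Var}\hat a_\ell(s)\le C^\ell\Big(\frac nm\Big)^{\ell}\sum_{k\ge1}\Big(\frac{(\ell+1)^3}n\Big)^k\le\frac{C^K}{K!}.$$

Finally, $\hat a_\ell-a_\ell$ is entire in $s$. By the mean value property, its squared modulus on the real ball of radius $2B$ is at most $C$ times the integral of its squared modulus over the complex ball of radius $2B+1$. Take expectations, sum over $\ell$, and apply Markov's inequality. ∎

**Proposition 9** (Extrapolation). *Choose $C_1$ large and then $K_0$ large. On the event of Lemma 8, $|\hat\rho(s)-\rho(s)|\le C^K\eta_0$ for every $s$ used by Algorithm 1.*

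*Proof.* We use repeatedly that $\sum_{\ell>K}x^\ell/\sqrt{\ell!}\le C_x\,x^K\eta_0$ for fixed $x\ge1$.

Take $r\in\mathcal R$ within $\eta_0$ of $\rho$, and let the $\hat D_\ell$ be the true coefficients of $D$. Each $\hat F_\ell$ is then within $C^K\eta_0$ of the corresponding coefficient of $F$. By Lemma 7, the two sums in (6) are within $C^K\eta_0$ of $D(1/\rho)=0$ and $F(1/\rho)\ge c_0$, respectively. These constants do not depend on $C_1$. So $r$ is feasible, and $\hat\rho\ge\rho-\eta_0$.

Conversely, let $r\in\mathcal R$ be feasible with $r>\rho$. Let $\hat D$ and $\hat F$ be the polynomials of degree at most $K$ with the coefficients in (6), and consider
$$Y=D\hat F-\hat DF .$$
Up to degree $K$, the coefficients of $Y$ agree with those of $D\hat D\sum_{\ell\le K}(\hat a_\ell-a_\ell)t^\ell$. They are therefore at most $C^K\eta_0$ in modulus. For $\ell>K$, the $\ell$-th coefficient has modulus at most
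$$2\sum_{h\le\ell}\omega_h\omega_{\ell-h}+\eta\sum_{h\le K}\omega_{\ell-h}\le\frac{2C_0^2(2C_0)^\ell}{\sqrt{\ell!}}+\eta\sum_{h\le K}\omega_{\ell-h}.$$
Summing, $|Y(t)|\le C^K\eta_0$ for $|t|\le1/c_0$. At $t=1/r$, Lemma 7 and (6) give
$$c\,(r-\rho)\le D(1/r)\hat F(1/r)\le|Y(1/r)|+\eta\,|F(1/r)|\le C^K\eta_0 .\qquad∎$$

**Proof of Theorem 2.** For $\|\gamma\|\le B$, put
$$\Psi(\gamma)=\max_{\|u\|=B}|\rho(\gamma/2+u)-\rho(\gamma/2-u)| .$$
Proposition 1 gives $\Psi(\beta)=0$.

For $\gamma\ne\beta$, let $x=\|\gamma-\beta\|/2\le B$, and let $u_0$ be the unit vector along $\gamma-\beta$. The function $f(t)=\rho(\beta/2+tu_0)$ is even and convex. By part 2 of Lemma 6,
$$\Psi(\gamma)\ge f(B+x)-f(B-x)\ge f(B+x)-f(B)\ge\frac xB\big(f(B)-f(0)\big)\ge c\,\|\gamma-\beta\| .$$

The Perron eigenvalue is monotone in the entries, so $\log\rho$ is $\sqrt d$-Lipschitz. By Proposition 9, the objective in step 4 is therefore within $C^K\eta_0$ of $\Psi$ on $\Gamma$. Some point of $\Gamma$ has $\Psi\le C\eta_0$. Hence $\Psi(\hat\beta)\le C^K\eta_0$, which gives the error bound.

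The expected number of paths of length at most $K$ is at most $nC^K$, and $K=O(\log n)$. Since $\eta_0\ge n^{-1/2}$, the nets can be taken of polynomial size. Each linear program has $O(K)$ variables and constraints. ∎

## B Proofs of the Lower Bounds

### B.1 From Trees to the Whole Data Set

A *template* consists of a probability space $(\mathcal X,\pi)$, a kernel $H\ge0$ on $\mathcal X^2$, a function $\theta$ on $\mathcal X$, and a number $\beta_0$. Write
$$\Delta(x,y)=\theta(x)-\theta(y)+\beta_0 .$$

A template defines two random models, indexed by a sign $\pm$.

- Draw types $x_1,\dots,x_n$ independently from $\pi$.
- Each comparison has host $i$ and visitor $j\ne i$ with probability proportional to $H(x_i,x_j)$. If all these weights vanish, use equal weights.
- The first coordinate of $z$ is $+1$ if the item of larger index hosts, and $-1$ otherwise. The other coordinates are independent fair signs.
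- Set $\log w_i=\pm\theta(x_i)$ and $\beta=(\pm\beta_0,0,\dots,0)$.

The host wins with probability $\Lambda(\pm\Delta(x_i,x_j))$. Let $\mathrm{TV}$ be the total variation distance between the two laws of $S$, averaged over the types.

Suppose that each random model lies in a given class with probability at least $0.95$, and that $\mathrm{TV}\le1/2$. Then the minimax error over that class is at least $|\beta_0|$. Otherwise the sign of the first coordinate of $\hat\beta$ would identify each hypothesis with probability at least $0.95\cdot0.9>3/4$.

To bound $\mathrm{TV}$, we add dummy comparisons that give all types the same expected degree. Put
$$W(x,y)=\tfrac12\big(H(x,y)+H(y,x)\big),\qquad h(x)=\int W(x,y)\,\pi(dy),\qquad \bar h=\int h\,d\pi .$$
Suppose that $0<\tau\le1$ and $\tau h\le1/4$ everywhere. An edge with end types $x,y$ receives one of five *marks*. The four real marks specify the host and the winner. The weights are:

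| Mark | Weight |
|---|---|
| $x$ hosts and wins ($o=1$) or loses ($o=-1$) | $\frac\tau2H(x,y)\,\Lambda(\pm o\Delta(x,y))$ |
| $y$ hosts and wins ($o=1$) or loses ($o=-1$) | $\frac\tau2H(y,x)\,\Lambda(\pm o\Delta(y,x))$ |
| dummy | $1+\tau\bar h-\tau h(x)-\tau h(y)$ |

The dummy weight is at least $1/2$. The five weights sum to a symmetric kernel $W^*$ that does not depend on the sign and satisfies $\int W^*(x,y)\,\pi(dy)=1$.

On a tree $T$, integrating the product of the edge weights over independent types therefore gives a probability law $q_T^\pm$ on markings. Let $\mathfrak h_j$ be the maximum of $\sum\big(\sqrt{q_T^+}-\sqrt{q_T^-}\big)^2$ over trees with $j$ edges.

**Lemma 10** (Reduction to trees). *Suppose also that $\|H\|_{L^2(\pi\otimes\pi)}\le2$, and that the average $\bar H$ of $H(x_i,x_j)$ over $i\ne j$ is at least $3/4$ with probability at least $0.99$. Let $\xi=Cm/(\tau n)$ for a large absolute constant $C$. Then for every $J\ge1$,*
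$$\mathrm{TV}\le0.03+\xi+n\xi^{J+1}+\Big(\sum_{j=1}^Jn\,\xi^j\,\mathfrak h_j\Big)^{1/2}.$$

*Proof.* We may assume $\xi<1$. Given the types, draw independent marked pairs with probabilities proportional to their weights, and reveal the first $m'=\lceil40m/\tau\rceil$. Let $\mathsf P^\pm$ be the joint law of the types and these records.

Let $\bar W$ be the average of $W^*(x_i,x_j)$ over pairs. It has mean $1$. Its summands are uncorrelated, because $W^*$ has constant marginals. Also $\|W^*\|_{L^2}\le3$. So $\operatorname{Var}\bar W\le C/n^2$.

Given the types, the real records are i.i.d. comparisons from the model, once the independent extra features are appended. A record is real with probability $\tau\bar H/\bar W$. By a Chernoff bound, fewer than $m$ records are real with probability at most $0.01+C/n^2+e^{-9}$. Thus $\mathrm{TV}$ is at most $0.03+C/n^2$ plus the distance between the two laws of the records.

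Define a measure
$$d\mathsf Q^\pm=\bar W^{m'}\,\mathbf 1\{\text{the }m'\text{ pairs form a forest}\}\,d\mathsf P^\pm ,$$
where a repeated pair counts as a cycle. The factor $\bar W^{m'}$ cancels the random normalization of the sampling probabilities. So under $\mathsf Q^\pm$ the pairs are independent and uniform, restricted to the forest event. Given the pairs, the components are marked independently with laws $q_T^\pm$. In particular, $\mathsf Q^\pm$ has mass at most one, and hence
$$\tfrac12\|\mathsf P^\pm-\mathsf Q^\pm\|_1\le\int(d\mathsf P^\pm-d\mathsf Q^\pm)_+\le\mathsf P^\pm(\text{cycle})+m'\,\mathbb E|\bar W-1| .$$
On $\{\bar W\ge1/2\}$, the expected number of cycles of length $\ell\ge2$ is at most $(Cm'/n)^\ell\|W^*\|_{L^2}^\ell$. So the right side is at most $Cm'/n$.

Among $m'$ uniform pairs, the expected number of subtrees with $j$ edges is at most $n(Cm'/n)^j\le n\xi^j$, by Cayley's formula. This bounds the mass of forests with a component of more than $J$ edges by $n\xi^{J+1}$. For the other forests, total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over independent components. Jensen's inequality finishes the proof. ∎

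We also need an expansion of $q_T^\pm$. In the weight of a dummy edge, the term $1$ deletes the edge. The terms $h(x)$ and $h(y)$ replace it by a pendant edge, and $\bar h$ replaces it by an isolated edge. So if $T$ has $j$ edges, each value of $q_T^\pm$ is a linear combination of integrals
$$I^\pm=\int\prod_{e\in\mathcal F}H(x_{e^+},x_{e^-})\prod_{e\in\mathcal F'}\Lambda\big(\pm o_e\Delta(x_{e^+},x_{e^-})\big)\prod_v\pi(dx_v).\tag{9}$$
Here $\mathcal F$ is a forest with at most $j$ edges, edge $e$ has host $e^+$ and visitor $e^-$, and $\mathcal F'\subseteq\mathcal F$. The coefficients do not depend on the sign, and their absolute values sum to at most $4^j$.

### B.2 A Gaussian Template

**Proposition 11.** *There are constants $\epsilon_0>0$ and $L_0$, depending only on $\kappa$, with the following property. Let $N$ be an integer with $2\le N\le n$, and let $0<\epsilon_1\le N^{-1/2}$. Suppose that*
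$$L\ge L_0,\qquad\log n\le N^2L,\qquad n\,e^{-NL}\epsilon_1^{2N}\le1 .\tag{10}$$
*Then $\varepsilon^*(n,m)\ge\delta:=(\epsilon_0\epsilon_1/24)^N$. If in addition $\epsilon_1\le1/\log n$ and $N\le\log n$, then $\varepsilon^\flat(n,m)\ge\delta$.*

*Proof.* Put $\epsilon=\epsilon_0\epsilon_1$. In this proof $c$ and $C$ are absolute, $\epsilon_0$ is small and $L_0$ is large. Note that $n\ge e^{L_0}$.

**Step 1: the template.** Let $r_a=\epsilon a/N$ for $a=1,\dots,N$, and let $R=\operatorname{diag}(r_a)$. The Lagrange weights
$$\lambda_a=\prod_{a'\ne a}\frac{1-r_{a'}}{r_a-r_{a'}}$$
satisfy $\sum_a\lambda_ar_a^\ell=1$ for $0\le\ell<N$. Moreover,
$$\sum_a|\lambda_a|\le\frac{(2N/\epsilon)^{N-1}}{(N-1)!}\le(2e/\epsilon)^{N-1}.$$
Choose $g,\vartheta\in\mathbb R^N$ with $g_a\vartheta_a=\delta\lambda_a$ and $|g_a|=|\vartheta_a|$. Then
$$\|g\|=\|\vartheta\|\le2^{-N}\sqrt\epsilon,\qquad \vartheta^TR^\ell g=\delta\ \ (0\le\ell<N),\qquad|\vartheta^TR^\ell g|\le6^N\delta\ \ (\ell\ge0).\tag{11}$$
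For small $\epsilon_0$, the first bound implies $6N^2\|g\|\le1$.

Let $\pi$ be the standard Gaussian measure on $\mathbb R^N$. Let $H_0$ be the density, relative to $\pi\otimes\pi$, of the centered Gaussian pair with covariance $\begin{pmatrix}I&R\\R&I\end{pmatrix}$. With $g'=(I-R)^{-1}g$, define
$$H_1(x,y)=H_0(x,y)\,e^{g'\cdot(x-y)-g'\cdot g},\qquad\theta(x)=\vartheta\cdot x,\qquad\beta_0=-2\delta .$$
Thus $H_1$ is the density of the same Gaussian pair with its mean moved to $(g,-g)$.

To bound the degrees, let
$$\Omega=\{x:|g\cdot x|\le6\|g\|\sqrt{\log n}\},\qquad H=H_1\mathbf 1_{\Omega\times\Omega}.$$
Then $h(x)\le\cosh(g\cdot x)\mathbf 1_\Omega(x)$. By (10), $6\|g\|\sqrt{\log n}\le\sqrt L/N$. So we may take $\tau=\frac14e^{-\sqrt L/N}$.

**Step 2: small forests do not reveal the sign.** Let $\mathcal F$ be a forest with $j$ edges, each with a host and a visitor. The measure $\prod_eH_0\prod_v\pi(dx_v)$ is a centered Gaussian law. It has $\operatorname{Cov}(x_u,x_v)=R^{\operatorname{dist}(u,v)}$ within a component, and different components are independent.

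Replacing $H_0$ by $H_1$ tilts this law by a linear form. The result is a constant $Z$ times a Gaussian law with the same covariance, where $|\log Z|\le2j^2\|g\|^2$.

The new mean is a sum of contributions from the edges $f$. At a vertex on the host's side of $f$, at distance $\ell$ from the host, the contribution is
$$(R^\ell-R^{\ell+1})g'=R^\ell g .$$
On the visitor's side, at distance $\ell$ from the visitor, it is $-R^\ell g$. In particular, $\|\mathbb Ex_v\|\le j\|g\|$.

Now consider the mean of $\Delta_e=\vartheta\cdot(x_{e^+}-x_{e^-})-2\delta$. The edge $e$ itself contributes $2\vartheta\cdot g=2\delta$, which cancels the constant. Any other edge $f$ of the component has both ends of $e$ on the same side. It therefore contributes $\pm\vartheta^T(R^\ell-R^{\ell+1})g$ for some $\ell\le j-2$. By (11),
$$\mathbb E\Delta_e=0\ \text{ if }j\le N,\qquad|\mathbb E\Delta_e|\le2j\,6^N\delta\ \text{ for all }j .$$

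A centered Gaussian vector has the same law as its negative, and $\Lambda$ is $\frac14$-Lipschitz. So the integrals (9), computed with $H_1$ in place of $H$, satisfy
$$|I^+-I^-|\le Zj^2\,6^N\delta\,\mathbf 1\{j>N\}.\tag{12}$$

**Step 3: the whole data set.** Put $J=4N^2$ and let $j\le J$. Then $j\|g\|\le1$, so $Z\in[e^{-2},e^2]$. Under the tilted Gaussian law, each type lies outside $\Omega$ with probability at most $2n^{-10}$. Truncation therefore changes (9) by at most $Cjn^{-10}$. By (12), every marking of a tree with $j$ edges has
$$|q_T^+-q_T^-|\le C^j\big(n^{-10}+\delta\,\mathbf 1\{j>N\}\big).$$

We also have $q_T^\pm\ge(c\tau)^j$. To see this, bound each dummy weight below by $1/2$ and consider the tilted Gaussian law on the forest of real edges. It has $\sum_e\mathbb E\Delta_e^2\le18j\|g\|^2\le1/4$. So with probability at least $1/2$, all types on these edges lie in $\Omega$ and all $|\Delta_e|\le1$.

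There are $5^j$ markings, so
$$\mathfrak h_j\le(C/\tau)^j\big(n^{-20}+\delta^2\,\mathbf 1\{j>N\}\big).$$
Put $\zeta=C\xi/\tau$, so that $\zeta\le Ce^{-L+2\sqrt L/N}$. For large $L_0$,
$$\xi\le\zeta\le e^{-L/2},\qquad \zeta^{N+1}\le C^{N+1}e^{-NL}.$$
By (10), we get $n\xi^{J+1}\le1/n$ and
$$\sum_{j\le J}n\xi^j\mathfrak h_j\le n^{-19}+2n\delta^2\zeta^{N+1}\le n^{-19}+2C^{N+1}(\epsilon_0/24)^{2N}.$$
For small $\epsilon_0$ and large $L_0$, Lemma 10 gives $\mathrm{TV}\le1/2$. Its two hypotheses on $H$ are checked in the next step.

**Step 4: the models lie in the class.** A Gaussian integral gives, for fixed real $q$ and small $\epsilon_0$,
$$\int H_0^q\,d\pi\,d\pi=\prod_a(1-r_a^2)^{(1-q)/2}\big(1-(q-1)^2r_a^2\big)^{-1/2}.$$
We have $\sum r_a^2\le\epsilon_0^2$ and $\|g\|^2\le\epsilon_0$. So, as $\epsilon_0\to0$, every fixed positive or negative power of $H_1$ and of $2\Lambda(\pm\Delta)$ tends to $1$ in $L^2(\pi\otimes\pi)$, uniformly in $N$ and $\epsilon_1$. In particular, $\|H\|_{L^2}\le2$.

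With probability at least $1-2n^{-9}$, all $n$ types lie in $\Omega$. On that event,
$$M_{ij}=\frac{H_1(x_i,x_j)\,\Lambda(\mp\Delta(x_i,x_j))+H_1(x_j,x_i)\,\Lambda(\pm\Delta(x_j,x_i))}{\bar H}.$$
Apply Markov's inequality to averages over pairs. For small $\epsilon_0$, with probability at least $0.99$, all of the following hold:

- $\bar H\ge3/4$;
- (A1), since its left side tends to $2<\kappa$;
- with probability at least $1/4$, a comparison is played at the less likely of the two venues for its pair (ties broken arbitrarily).

The last property implies (A2). Indeed, a unit vector $u$ has a coordinate of modulus at least $1/\sqrt d$. Given the pair and the other coordinates of $z$, one of the two values of that coordinate makes $|u\cdot z+\varphi_j-\varphi_i|\ge1/\sqrt d$. This proves the first assertion.

For the second, suppose that $N\le\log n$ and $\epsilon\le\epsilon_0/\log n$. With probability at least $0.99$, all types satisfy $\|x_i\|^2\le C\log n$. Also,
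$$|\log H_0(x,y)|\le C\epsilon\,(\|x\|^2+\|y\|^2+N).$$
Together with (11), this shows that every $\log H_1(x_i,x_j)$ and every $\theta(x_i)$ is $O(\sqrt{\epsilon_0})$. Hence $b\le2$ and $\mu_{\max}\le2\mu_{\min}$. ∎

**Proof of Theorem 3.** Let $N=K+1$. By (2), $n<N!\,e^{NL}$.

If $L\ge L_0$, take $\epsilon_1=N^{-1/2}$. Then $\log n\le N(L+\log N)\le N^2L$ and $ne^{-NL}N^{-N}\le1$. Proposition 11 gives
$$\varepsilon^*\ge(\epsilon_0/24)^NN^{-N/2}\ge c^K/\sqrt{K!}.$$

If $L<L_0$, take uniform pairs, equal scores, and independent fair signs as features. These models lie in $\mathcal P$ for every $\|\beta\|\le B$. For $\beta=(\pm c/\sqrt m,0,\dots,0)$, the two laws of $S$ have Kullback–Leibler divergence $O(c^2)$. So
$$\varepsilon^*\ge\frac c{\sqrt n}\ge\frac{c\,e^{-NL_0/2}}{\sqrt{N!}}\ge\frac{c^K}{\sqrt{K!}}.\qquad∎$$

### B.3 Bounded Scores and Sampling Probabilities

**Proof of Theorem 5.** The upper bound in part 2 is Theorem 2. For the lower bound, apply Proposition 11 with
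$$\epsilon_1=\frac1{\log n},\qquad N=\Big\lceil\frac{\log n}{(a+2)\log\log n}\Big\rceil .$$
Its hypotheses hold for large $n$, and $\delta=n^{-1/(a+2)-o(1)}$.

For part 1, let $N=\lceil1/\alpha\rceil$. We construct a nearly uniform template with $\beta_0\ne0$ for which $I^+=I^-$ on all forests with at most $N$ edges.

Write $H=e^{p}\cosh(\Delta/2)$, so that $H\Lambda(o\Delta)=\frac12e^{p+o\Delta/2}$. Define the *size* of a template as $\sup|p|+\sup|\theta|+|\beta_0|$. For a tree $T$ with chosen hosts and outcomes $o$, put
$$t_T(o)=\int\prod_{e\in T}\exp\big(p(x_{e^+},x_{e^-})+o_e\Delta_e/2\big)\prod_v\pi(dx_v).$$
Let $\Phi$ be the finite-dimensional vector
$$\Phi=\Big(\beta_0,\ \big(\log t_T(o)-\log t_T(-o)\big)_{T,o}\Big),$$
where $T$ ranges over such trees with at most $N$ edges.

The vector $\Phi$ has two useful properties. If we take the product of two type spaces and add their values of $p$, $\theta$ and $\beta_0$, then the vectors $\Phi$ add. If we negate $\theta$ and $\beta_0$, then $\Phi$ is negated.

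Let $V$ be the linear span of $\Phi$ over templates of finite size. By (12), the untruncated Gaussian template has $\Phi=(-2\delta,0)$. Its restrictions to large balls have finite size, and their vectors $\Phi$ converge to this one. Since $V$ is closed, $(1,0)\in V$.

Given a template of finite size, multiply $(p,\theta,\beta_0)$ by a real number $\lambda$. This traces a real-analytic curve $\Phi(\lambda)$ in $V$ with $\Phi(0)=0$. A linear functional that annihilates $\Phi'(\lambda)$ for all small $\lambda$ annihilates the whole curve. So $V$ has a basis of derivatives $\Phi_k'(\lambda_k)$, each taken at a template of size as small as we please.

By the inverse function theorem, the sums
$$\sum_k\big(\Phi_k(\lambda_k')-\Phi_k(\lambda_k)\big),\qquad\lambda_k'\text{ near }\lambda_k,$$
cover a neighborhood of $0$ in $V$. Each sum is the vector $\Phi$ of a product of $2\dim V$ small templates. Hence there are templates of arbitrarily small size with $\Phi=(\beta_0,0)$ and $\beta_0\ne0$.

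Fix such a template, of size small enough that for all types its models lie in $\mathcal P$ and have $b\le2$ and $\mu_{\max}\le2\mu_{\min}$. We may also assume that Lemma 10 applies with $\tau=1/8$. Summing the identity $t_T(o)=t_T(-o)$ over unobserved outcomes, component by component, gives $I^+=I^-$ in (9). So $\mathfrak h_j=0$ for $j\le N$.

Take $J=N$. Then $\xi\le Cn^{-\alpha}$ and $n\xi^{N+1}\to0$. Thus $\mathrm{TV}\le1/2$ for large $n$, and $\varepsilon^\flat(n,m)\ge|\beta_0|$. ∎
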